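# Tracking Monotone Flows with Intermittent Communication via Hybrid Collocation: Beyond the Crandall–Liggett Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often agents must communicate to reproduce the trajectory of a continuous-time flow generated by a monotone, $K$-Lipschitz map and local convex constraints. For initial speed at most $M$, horizon $T\ge 1/K$, and accuracy $\varepsilon\le MT/128$, let $W=KT+MT/\varepsilon$. We give a hybrid algorithm that uses $O(W\log^2W)$ communication events, with one evaluation of the map per event and exact local computation. In high dimension, every deterministic method needs $\Omega(W)$ evaluations in the worst case. The upper bound rests on an error estimate for arbitrary maximal monotone operators on a Hilbert space. For initial points in the domain, and with no further regularity, $q$-stage Gauss collocation has order at least $q/(q+1)$, and the implicit midpoint rule has sharp worst-case order $2/3$. The classical Crandall–Liggett order is $1/2$. Under strong monotonicity and sufficiently frequent communication, a restarted algorithm tracks the flow for all time and converges exponentially.

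## I. Introduction

Many multi-agent controllers are designed as flows that solve an optimization problem. When the states are physical quantities, the whole trajectory is part of the design. Agents exchange data only at isolated instants, however, so they can only approximate that trajectory.

Hendrickson, Hustig-Schultz, Hale, and Sanfelice [1] modeled this situation as a hybrid system in which a timer triggers broadcasts and agents hold their gradients in between. They proved exponential convergence for smooth, strongly convex objectives under a bound on the timer. They left constrained problems and other update laws open.

In this paper we ask how many communication events an update law needs to reproduce a flow with constraints. Coupling constraints lead to primal-dual flows, which are monotone but are not gradient flows. Their velocity can rotate without decaying, and local constraints make it jump.

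Let $K$ be the Lipschitz constant, $M$ the initial speed, $T$ the horizon, and $\varepsilon$ the accuracy. Periodic sample-and-hold can need $\tfrac12(KT)(MT/\varepsilon)$ events, as Section II shows. The classical estimate for the implicit Euler method requires order $(MT/\varepsilon)^2$ steps. We show that, up to logarithms, the worst-case deterministic cost is the sum $KT+MT/\varepsilon$.

First, we prove that Gauss collocation has order arbitrarily close to one for every maximal monotone flow on a Hilbert space that starts in the domain of the operator (Theorem 1). The key observation is that a time average of the trajectory is a smooth curve whose total violation of the monotonicity inequality is quadratic in the averaging length, on any horizon. Second, we implement collocation with the timer of [1], assuming exact local computation (Theorem 2). For strongly monotone maps we obtain exponential convergence (Theorem 3). Third, we prove lower bounds for deterministic methods that match up to logarithms when $KT\ge1$, $\varepsilon\le MT/128$, and the dimension is unrestricted (Theorem 4).

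Work on optimization with discrete communication, including [1]–[4], establishes convergence to a minimizer. The works closest to ours concern nonlinear semigroups. Crandall and Liggett [5] proved order $1/2$ for implicit Euler. That order is sharp for the scheme, and it improves to one for subgradient and angle-bounded operators [6], [7]. Orders approaching one are known for linear operators [8]. The B-convergence theory of Runge–Kutta methods [9], [10] allows nonlinear operators, but needs higher derivatives of the solution, which need not exist here. To our knowledge, no order above $1/2$ was known for any scheme on the class of all maximal monotone operators.

Several tools are borrowed. The stability and coercivity of Gauss methods are classical [10, Secs. IV.12–IV.14], and our inner iteration is a form of waveform relaxation [11]. The averaging argument is related to Kuznetsov's doubling of variables [12] and to the transportation formula for enlargements of monotone operators [13]. The lower bounds adapt standard adversary arguments [14], [15].

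Section II states the problem and the algorithm, and Section III collects background. Section IV gives the hybrid model. Section V proves the error estimates, and Section VI proves the complexity bounds.

## II. Problem Statement and Algorithm Overview

### A. Problem Formulation

Agent $i\in[N]$ controls the block $x_i\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$ and has a constraint set $\Omega_i$. Let $\Omega=\prod_i\Omega_i$, with normal cone $N_\Omega$ and Euclidean projection $\Pi$. The ideal flow is
$$\dot X\in-F(X)-N_\Omega(X),\qquad X(0)=x_0\in\Omega. \tag{1}$$

**Assumption 1.** Each $\Omega_i$ is closed and convex. The map $F:\mathbb R^n\to\mathbb R^n$ is $K$-Lipschitz and monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The set $F(x_0)+N_\Omega(x_0)$ contains a vector of norm at most $M$. △

The gradient flow of [1] has $F=\nabla L$ and $\Omega=\mathbb R^n$. Minimizing a smooth convex $L(p)$ subject to $Bp\le d$ leads to $F(p,\lambda)=(\nabla L(p)+B^T\lambda,\ d-Bp)$ with $\lambda\ge0$. Games with monotone Lipschitz pseudogradients are also covered.

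**Problem 1.** Given $T,\varepsilon>0$, steer the agents so that $x(t)\in\Omega$ and $\|x(t)-X(t)\|\le\varepsilon$ on $[0,T]$, using as few communication events as possible. At an event, the agents exchange the blocks of one point $\eta$, and agent $i$ evaluates $F_i(\eta)$. Local computations that involve only $\Omega_i$ and stored data are exact and are not counted.

To see the difficulty, let $F(p,\lambda)=K(\lambda,-p)$ on $\Omega=\mathbb R^2$, with $\|x_0\|=M/K$. The flow stays on a circle. After $J\ge2$ equal sample-and-hold intervals,
$$\|x(T)\|=\frac MK\Big(1+\frac{K^2T^2}{J^2}\Big)^{J/2}\ge\frac MK+\frac{MKT^2}{2J}.$$
Accuracy $\varepsilon$ therefore forces $J\ge\frac12(KT)(MT/\varepsilon)$.

### B. Algorithmic Framework

We divide time into $m$ windows of length $h$. In each window, agents move at constant velocity and use their communication events to compute the next waypoint. Choose a positive integer $q$ with
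$$4^q\ge1000\,q^{10}m. \tag{2}$$
The least such $q$ is $O(\log 2m)$. Let $c_1,\dots,c_q\in(0,1)$ be the Gauss–Legendre nodes.

**Algorithm 1: Distributed Hybrid Collocation**

Initialize $x=y=x_0$ and $v=0$. At all times, $\dot x_i=v_i$. In each window, every agent $i$ does the following.

1. Set the polynomial $u_i$ to zero.
2. Repeat the following sweep $2q$ times.
   - For $l=1,\dots,q$: at the next event, broadcast $\eta_i=y_i+u_i(c_l)$ and store $g_{i,l}=F_i(\eta)$.
   - Replace $u_i$ by the polynomial of degree at most $q$ with $u_i(0)=0$ and
   $$-u_i'(c_l)-hg_{i,l}\in N_{\Omega_i}\big(y_i+u_i(c_l)\big),\qquad l=1,\dots,q. \tag{3}$$
3. When the window ends, set $y_i\leftarrow y_i+u_i(1)$ and then $v_i\leftarrow(\Pi_{\Omega_i}(y_i)-x_i)/h$.

For an unconstrained agent, solving (3) amounts to interpolating and integrating a polynomial.

## III. Preliminaries

This section recalls facts about monotone flows and Gauss quadrature in a real Hilbert space $H$.

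### A. Monotone Flows

Let $A$ be maximal monotone on $H$, and let $A^\circ\xi$ be the element of least norm in $A\xi$. For $x_0\in\operatorname{dom}A$, there is a unique Lipschitz curve $X:[0,\infty)\to\operatorname{dom}A$ with $X(0)=x_0$ and $-\dot X\in AX$ almost everywhere. Its right derivative is $-A^\circ X(t)$, and $\|A^\circ X(t)\|$ is nonincreasing [16, Thm. 3.1]. Throughout, $M\ge\|A^\circ x_0\|$, so $X$ is $M$-Lipschitz.

We use two more facts from [16, Ch. II]. Adding an everywhere defined, Lipschitz, monotone map preserves maximal monotonicity. A maximal monotone operator that is strongly monotone has exactly one zero. In particular, (1) is the flow of the maximal monotone operator $A=F+N_\Omega$.

### B. Gauss Collocation

The Gauss weights $b_l$ are positive and sum to one. The quadrature rule is exact on $[0,1]$ up to degree $2q-1$. The explicit form of the Legendre polynomials gives
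$$\sum_l\frac1{c_l}=q(q+1),\qquad \max_{s\in[0,1]}\prod_l|s-c_l|=\binom{2q}{q}^{-1}.$$
For $H$-valued functions on $[0,1]$, define
$$(u,w)_*=\sum_l\omega_l\langle u(c_l),w(c_l)\rangle,\qquad \omega_l=b_l\frac{1-c_l}{c_l}\le2q^2b_l,$$
and $\|u\|_*^2=(u,u)_*$. Thus $\|u\|_*^2\le2q^2\|u\|_\infty^2$. Let $\mathcal P$ be the space of $H$-valued polynomials of degree at most $q$ that vanish at $0$.

**Lemma 1.** Every $u\in\mathcal P$ satisfies
$$2\|u\|_*^2\le(u',u)_*,\qquad \|u\|_\infty^2\le2q^2(u',u)_*,\qquad \|u'\|_\infty^2\le8q^6(u',u)_*. \tag{4}$$
For any maximal monotone $A_1,\dots,A_q$, exactly one $u\in\mathcal P$ satisfies $-u'(c_l)\in A_l(u(c_l))$ for all $l$.

*Proof:* The polynomial $\frac{1-s}{s}\langle u',u\rangle$ has degree at most $2q-1$. Exact quadrature, integration by parts, and exact quadrature again give
$$(u',u)_*=\frac12\int_0^1\Big\|\frac{u(s)}s\Big\|^2ds=\sum_l\frac{\omega_l\|u(c_l)\|^2}{2c_l(1-c_l)}\ge2\|u\|_*^2.$$
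Expanding $u(s)/s$ in Legendre polynomials and using $\sum_{k<q}(2k+1)=q^2$ gives $\|u\|_\infty\le q\|u/s\|_{L^2}$. This is the second bound. The third follows from Markov's inequality $\|u'\|_\infty\le2q^2\|u\|_\infty$.

Identify $\mathcal P$ with $H^q$ through nodal values, with the inner product $(\cdot,\cdot)_*$. The product of the $A_l$ is maximal monotone. Differentiation is bounded, linear, and strongly monotone by (4). Their sum has exactly one zero. ∎

Given $y\in H$ and $h>0$, the *collocation polynomial* is the $u\in\mathcal P$ with
$$-u'(c_l)\in hA\big(y+u(c_l)\big),\qquad l=1,\dots,q. \tag{5}$$
The *Gauss step* is $\Phi(y)=y+u(1)$. For $q=1$ it is the implicit midpoint rule $\Phi=2(I+\frac h2A)^{-1}-I$.

## IV. Hybrid System Model

We model Algorithm 1 in the framework of [17]. The state is $(x,v,\zeta,\tau,\tau_h)$, where the memory $\zeta$ holds $y$, $u$, the values $g_{i,l}$, and an event counter. For $\tau\in[0,\tau_{max}]$ and $\tau_h\in[0,h]$, the state flows by
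$$\dot x=v,\qquad\dot v=0,\qquad\dot\zeta=0,\qquad\dot\tau=-1,\qquad\dot\tau_h=-1.$$

When $\tau=0$, the agents perform the next pending event of Step 2, if there is one. As in [1], the timer then resets to an arbitrary value in $[\tau_{min},\tau_{max}]$. When $\tau_h=0$, they perform Step 3, restart at Step 1, and reset $\tau_h$ to $h$. Initially $\tau_h=h$ and $\tau$ is arbitrary. Simultaneous jumps may occur in either order. Since $x$ never jumps, we write it as a function of ordinary time.

**Lemma 2 (Existence of Solutions).** Let Assumption 1 and (2) hold, and let $0<\tau_{min}\le\tau_{max}\le h/(3q^2)$. Every maximal solution is complete and not Zeno, and the interior of each window contains at least $2q^2+1$ events.

*Proof:* Lemma 1 shows that (3) has a unique solution, so all jumps are defined. Flows are affine in time, and each timer resets to at least $\min\{\tau_{min},h\}$. This proves the first claim. Every interval $(t,t+\tau_{max}]$ with $t\ge0$ contains an event. Each open window therefore contains at least $3q^2-1$ events, and (2) forces $q\ge2$. ∎

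## V. Convergence Analysis

We first construct a smooth curve near the flow and compare exact collocation with it. We then account for the finite number of sweeps. Until Theorem 2, $A$ is any maximal monotone operator on $H$.

### A. A Smooth Comparison Curve

**Lemma 3.** Let $\sigma>0$ and let $\nu\ge1$ be an integer. There are a $C^\nu$ curve $z$ with Lipschitz $\nu$-th derivative and a measurable function $\mu\ge0$, both on $[0,\infty)$, such that
$$\|z(t)-X(t)\|\le\frac{M\sigma}2,\qquad \|z^{(r+1)}\|_\infty\le M\Big(\frac{2\nu}\sigma\Big)^r\ \ (0\le r\le\nu),\qquad \int_0^\infty\mu\le\frac{M^2\sigma^2}{24\nu}.$$
Moreover, for all $t\ge0$, $\xi\in\operatorname{dom}A$, and $a\in A\xi$,
$$\langle-a-\dot z(t),\ \xi-z(t)\rangle\le\mu(t). \tag{6}$$

*Proof:* Let $S$ be the sum of $\nu$ independent random variables, each uniform on $[0,\sigma/\nu]$, and set $z(t)=\mathbb E\,X(t+S)$. The first bound holds because $\mathbb ES=\sigma/2$.

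Since $S$ has a density, $\dot z(t)=\mathbb E\,\dot X(t+S)$ for every $t$. Each further derivative replaces one of the $\nu$ averages by a difference quotient with step $\sigma/\nu$. This gives the second bound.

Let $S'$ be an independent copy of $S$. Define
$$\mu(t)=-\tfrac12\mathbb E\big\langle\dot X(t+S)-\dot X(t+S'),\ X(t+S)-X(t+S')\big\rangle,$$
$$V(t)=\tfrac14\mathbb E\|X(t+S)-X(t+S')\|^2.$$
Monotonicity gives $\mu\ge0$. The function $V$ is nonnegative and locally Lipschitz, with $\dot V=-\mu$ almost everywhere. Hence
$$\int_0^\infty\mu\le V(0)\le\tfrac12M^2\operatorname{Var}S=\frac{M^2\sigma^2}{24\nu}.$$

By independence, $\mu(t)=-\mathbb E\langle\dot X(t+S),X(t+S)-z(t)\rangle$. A second use of monotonicity gives
$$0\le\mathbb E\big\langle a+\dot X(t+S),\ \xi-X(t+S)\big\rangle=\langle a+\dot z(t),\xi-z(t)\rangle+\mu(t),$$
which is (6). ∎

### B. Stability of One Step

Set $\Lambda=16q^8$.

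**Lemma 4.** Let $e$ be an $H$-valued polynomial of degree at most $q$. Suppose that
$$\langle e'(c_l),e(c_l)-\rho_l\rangle\le\mu_l,\qquad l=1,\dots,q,$$
where $\|\rho_l\|\le\delta$ and $\mu_l\ge0$. With $\bar\mu=\sum_lb_l\mu_l$,
$$\|e(1)\|^2\le\|e(0)\|^2+2\bar\mu+2\delta\|e'\|_\infty, \tag{7}$$
$$\|e'\|_\infty\le\Lambda\big(\|e(0)\|+\delta+\sqrt{\bar\mu}\big). \tag{8}$$
In particular, $\Phi$ is nonexpansive.

*Proof:* Exact quadrature gives $\|e(1)\|^2-\|e(0)\|^2=2\sum_lb_l\langle e'(c_l),e(c_l)\rangle$, which yields (7). Applying (4) to $e-e(0)$ and using $\omega_l\le2q^2b_l$ gives
$$\|e'\|_\infty^2\le8q^6\big(e',e-e(0)\big)_*\le\Lambda\Big(\bar\mu+\|e'\|_\infty\big(\delta+\|e(0)\|\big)\Big).$$
This quadratic inequality implies (8).

For the last claim, take $e=(y+u)-(\tilde y+\tilde u)$, where $u$ and $\tilde u$ are the collocation polynomials at $y$ and $\tilde y$. By monotonicity, (7) applies with $\delta=\bar\mu=0$. ∎

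### C. Order of Convergence without Regularity

**Theorem 1 (Order of Collocation).** Let $A$ be maximal monotone on a real Hilbert space, and let $x_0\in\operatorname{dom}A$ with $\|A^\circ x_0\|\le M$. Let $y_k=\Phi^k(x_0)$. For all integers $q\ge1$ and $k\ge0$, and all $h,\sigma>0$,
$$\|y_k-X(kh)\|\le M\Big(2h+2\sigma+32q^8\,kh\,\Big(\frac{2h}\sigma\Big)^q\Big). \tag{9}$$
With $T=mh$, the following also hold.

(a) For fixed $q$, $\|y_m-X(T)\|\le C_q\,MT\,m^{-q/(q+1)}$, where $C_q$ depends only on $q$.

(b) Under (2), $\|y_k-X(kh)\|\le19Mh$ for all $k\le m$.

(c) For $q=1$, $\|y_m-X(T)\|\le5MT\,m^{-2/3}$. The exponent $2/3$ cannot be improved uniformly over $A$ and $x_0$.

*Proof:* Take $z$ and $\mu$ from Lemma 3 with $\nu=q$. For $\theta\in[0,h]$, let
$$\bar\mu_k=h\sum_lb_l\,\mu\big(\theta+(k+c_l)h\big).$$
The average of $\sum_{k\ge0}\bar\mu_k$ over $\theta$ is at most $\int_0^\infty\mu$. Fix $\theta$ for which $\sum_k\bar\mu_k\le\int_0^\infty\mu$.

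Let $Z_k(s)=z(\theta+(k+s)h)$. Let $w_k$ be the polynomial of degree at most $q$ with $w_k(0)=Z_k(0)$ and $w_k'(c_l)=Z_k'(c_l)$ for all $l$. On $[0,1]$, the interpolation error bound and $(2q)!/q!\ge q^q$ give
$$\|w_k-Z_k\|_\infty\le\|w_k'-Z_k'\|_\infty\le\frac{q!}{(2q)!}\,h^{q+1}M\Big(\frac{2q}\sigma\Big)^q\le Mh\Big(\frac{2h}\sigma\Big)^q=:\delta.$$

Let $u$ be the collocation polynomial at $y_k$. Set
$$e=y_k+u-w_k,\qquad \rho_l=Z_k(c_l)-w_k(c_l).$$
Applying (6) with $\xi=y_k+u(c_l)$ and $a=-u'(c_l)/h$ gives
$$\langle e'(c_l),e(c_l)-\rho_l\rangle\le h\,\mu\big(\theta+(k+c_l)h\big).$$
Thus Lemma 4 applies with $\bar\mu=\bar\mu_k$. Define
$$E_k=\|y_k-z(\theta+kh)\|,\qquad R_k=\Big(E_k^2+2\sum_{r\ge k}\bar\mu_r\Big)^{1/2}.$$
Then $\|e(0)\|=E_k$, and the Cauchy–Schwarz inequality gives $E_k+\sqrt{\bar\mu_k}\le\frac32R_k$. By (7) and (8),
$$\|e(1)\|^2+2\sum_{r>k}\bar\mu_r\le R_k^2+2\Lambda\delta\big(\tfrac32R_k+\delta\big)\le\big(R_k+\tfrac32\Lambda\delta\big)^2.$$
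Since $E_{k+1}\le\|e(1)\|+\delta$, we obtain $R_{k+1}\le R_k+2\Lambda\delta$. Therefore $E_k\le R_0+2k\Lambda\delta$. Lemma 3 also gives
$$\|z(\theta+t)-X(t)\|\le M\Big(h+\frac\sigma2\Big),\qquad R_0^2\le M^2\Big(h+\frac\sigma2\Big)^2+\frac{M^2\sigma^2}{12\nu}. \tag{10}$$
These bounds prove (9). For (a), take $\sigma=(Th^q)^{1/(q+1)}\ge h$. For (b), take $\sigma=8h$.

*Proof of (c):* Repeat the construction with $q=1$ and $\nu=2$. Since $\Phi$ is nonexpansive,
$$\|y_{k+1}-y_k\|\le\|y_1-y_0\|=2\big\|(I+\tfrac h2A)^{-1}x_0-x_0\big\|\le Mh.$$
Hence $\|e'\|_\infty\le2Mh$. Taylor's formula and the error bound for midpoint quadrature give
$$\|\rho_1\|\le\frac{h^2}8\|\ddot z\|_\infty\le\frac{Mh^2}{2\sigma},\qquad \|w_k(1)-Z_k(1)\|\le\frac{h^3}{24}\|z^{(3)}\|_\infty\le\frac{2Mh^3}{3\sigma^2}.$$
By (7),
$$E_{k+1}\le\Big(E_k^2+2\bar\mu_k+\frac{2M^2h^3}\sigma\Big)^{1/2}+\frac{2Mh^3}{3\sigma^2}.$$
Induction yields
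$$E_m\le\Big(R_0^2+\frac{2M^2Th^2}\sigma\Big)^{1/2}+\frac{2MTh^2}{3\sigma^2}.$$
Choose $\sigma=(Th^2)^{1/3}=Tm^{-2/3}\ge h$. By (10), the total error is at most $(2.1+\frac23+\frac32)M\sigma<5M\sigma$.

For sharpness, take a planar rotation with frequency $\gamma=m^{2/3}/T$ and $\|x_0\|=M/\gamma=MTm^{-2/3}$. The phase error is $\gamma T-2m\arctan(\gamma h/2)$, which tends to $1/12$. ∎

### D. Tracking with Intermittent Communication

The next lemma specifies how accurately each step must be computed.

**Lemma 5.** In the setting of Theorem 1, let (2) hold. Suppose that a map $\hat\Phi$ satisfies, for every $y$ with collocation polynomial $u$,
$$\|\hat\Phi(y)-\Phi(y)\|\le2q\,4^{-q}\|u\|_*. \tag{11}$$
Then $\hat y_k=\hat\Phi^k(x_0)$ satisfies $\|\hat y_k-X(kh)\|\le20Mh$ for all $k\le m$.

*Proof:* By Theorem 1(b), it suffices to prove $\|\hat y_k-y_k\|\le kMh/m$ by induction. Assume this for some $k<m$. Let $u$ be the collocation polynomial at $\hat y_k$, let $\xi=X(kh)$, and let $a=A^\circ\xi$.

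By monotonicity, Lemma 4 applies to
$$e(s)=\hat y_k+u(s)-\xi+sha,\qquad\rho_l=c_lha,\qquad\delta=Mh,\qquad\bar\mu=0.$$
Since $\|e(0)\|\le20Mh$, (8) gives $\|u\|_\infty\le\|u'\|_\infty\le22\Lambda Mh$. Hence $\|u\|_*\le500q^9Mh$. By (11) and (2), the error committed in this step is at most $Mh/m$. Nonexpansiveness of $\Phi$ completes the induction. ∎

**Theorem 2 (Tracking).** Let Assumption 1 and (2) hold, with $h\le1/K$ and $0<\tau_{min}\le\tau_{max}\le h/(3q^2)$. For every sequence of timer resets, Algorithm 1 satisfies
$$x(t)\in\Omega,\qquad\|x(t)-X(t)\|\le22Mh\qquad\text{for all }t\in[0,mh].$$

*Proof:* By Lemma 2, all sweeps finish within their window. Let $u$ solve (5) with $A=F+N_\Omega$. Let $u_p$ be the agents' combined polynomial after $p$ sweeps, and let $w_p=u_p-u$.

Compare (3) with (5). Monotonicity of $N_\Omega$, the Lipschitz bound on $F$, and (4) give
$$2\|w_p\|_*^2\le(w_p',w_p)_*\le hK\|w_{p-1}\|_*\|w_p\|_*.$$
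Since $w_0=-u$ and $hK\le1$, we have $\|w_p\|_*\le2^{-p}\|u\|_*$. Using (4) again,
$$\|w_p(1)\|^2\le2q^2(w_p',w_p)_*\le4q^2\,4^{-p}\|u\|_*^2.$$
For $p=2q$ this is (11), so Lemma 5 applies to the waypoints $\hat y_k$.

On $[kh,(k+1)h]$, the state $x$ moves along the segment from $\Pi(\hat y_{k-1})$ to $\Pi(\hat y_k)$, where $\hat y_{-1}=x_0$. This segment lies in $\Omega$. Since $\Pi$ is nonexpansive and $X$ is $M$-Lipschitz, both endpoints are within $20Mh+2Mh$ of $X(t)$. ∎

### E. Exponential Convergence

Under strong monotonicity, restarts remove the horizon. The *restarted algorithm* uses one additional event in every $m$-th window to replace the new waypoint $y$ by $\Pi(y-\lambda F(y))$, where $\lambda=480h$.

**Theorem 3 (Exponential Convergence).** Let Assumption 1 hold, with $F$ $\beta$-strongly monotone for some $\beta>0$. Let $h\le1/(480K)$ and $m=\lceil\ln8/(\beta h)\rceil$. Let $q$ satisfy (2), and let $0<\tau_{min}\le\tau_{max}\le h/(3q^2)$. Then the restarted algorithm satisfies
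$$x(t)\in\Omega,\qquad\|x(t)-X(t)\|\le1700\,Mh\,e^{-\beta t/4}\qquad\text{for all }t\ge0.$$
In particular, $x(t)$ converges exponentially to the equilibrium of (1).

*Proof:* Given in the Appendix. ∎

## VI. Communication Complexity

We now compare Algorithm 1 with arbitrary deterministic methods. Such a method makes $J$ adaptive queries at any points and then outputs an estimate of $X(T)$. It may be centralized and need not run in real time. Every deterministic solution of Problem 1 with $J$ events yields such a method.

**Proposition 1.** Let $\Omega=\mathbb R^n$ and $x_0=0$, and fix a deterministic method that evaluates $F$ at most $J$ times.

(a) If $KT\ge1$ and $n\ge2$, some $F$ satisfying Assumption 1 forces error at least $MT/(64(J+1))$. This remains true if queries may also evaluate resolvents $(I+\lambda F)^{-1}$ with any $\lambda>0$.

(b) If $KT\ge3200$, $n\ge2KT$, and $J\le KT/4$, some affine $F$ satisfying Assumption 1 forces error at least $MT/16$.

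*Proof of (a):* Let $F$ vanish in all but the first two coordinates, where
$$F_\psi(s,r)=\Big(\frac s{2T}-M,\ \frac r{2T}-\psi(s)\Big).$$
If $\psi$ is $\frac1{2T}$-Lipschitz and $\psi(0)=0$, then $F_\psi$ satisfies Assumption 1.

Run the method with $\psi=0$. Each answer is determined by the value of $F_0$ at one point, namely the query point or the output of the resolvent. Let $\mathcal Z$ consist of $0$, $MT/2$, and the first coordinates of these points. The two choices $\psi=\pm\operatorname{dist}(\cdot,\mathcal Z)/(2T)$ produce the same answers as $\psi=0$, and hence the same output.

For both choices, $0<\dot s\le M$ and $s(T)=2MT(1-e^{-1/2})>MT/2$. The two values of $r(T)$ are opposite, and
$$|r(T)|\ge\frac{e^{-1/2}}{2MT}\int_0^{MT/2}\operatorname{dist}(s,\mathcal Z)\,ds\ge\frac{e^{-1/2}}{2MT}\cdot\frac{(MT/2)^2}{4(J+1)}\ge\frac{MT}{64(J+1)}.$$
The output errs by at least this much for one of the two choices.

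*Proof of (b):* Let $d=\lfloor KT/4\rfloor$, so that $d\ge800$, $J\le d$, and $4d\le KT\le5d$. Let $\varphi(s)=\sin^2(\pi s)$ on $[0,1]$ and $\varphi=0$ elsewhere. For orthonormal vectors $p_1,\dots,p_{6d}$, set
$$-F(x)=\frac M{\sqrt d}\sum_{k=1}^d\varphi(k/d)\,p_k+\frac K2\sum_{k=1}^{6d-1}\big(p_{k+1}p_k^T-p_kp_{k+1}^T\big)x.$$
The linear part is skew-symmetric with norm at most $K$, and $\|F(0)\|\le M$. Thus Assumption 1 holds.

Fix $p_1,\dots,p_d$ in advance. After query $j$, choose $p_{d+j}$ orthogonal to the earlier vectors and to queries $1,\dots,j$. At the end, choose the remaining vectors orthogonal also to the output. This needs dimension at most $7d+1\le2KT$. Answer $j$ depends only on $p_1,\dots,p_{d+j}$, so the construction is consistent. The output is orthogonal to the unit vector
$$a=\frac1{2\sqrt d}\sum_{2d<k\le6d}p_k.$$

The coordinates $U_k=\langle\dot X,p_k\rangle$ satisfy $\dot U_k=\frac K2(U_{k-1}-U_{k+1})$, with $U_0=U_{6d+1}=0$. On $[0,T]$, compare them with
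$$\tilde U_k(t)=\frac M{\sqrt d}\,\varphi\Big(\frac{k-Kt}d\Big),$$
which has the same initial and boundary values.

Since $\varphi'$ is $2\pi^2$-Lipschitz, $\tilde U$ satisfies each equation up to an error of $\pi^2MKd^{-5/2}$. At most $d+2$ of these errors are nonzero, so their Euclidean norm is at most $10MK/d^2$. Skew-symmetry gives
$$\|U(t)-\tilde U(t)\|\le\frac{10MKT}{d^2}\le\frac{50M}d\le\frac M{16}.$$

The component of $\tilde U(t)$ along $a$ is always nonnegative. For $t\ge T/2$, the support of $\tilde U(t)$ lies in $(2d,6d]$ and $\sum_k\varphi((k-Kt)/d)=d/2$, so this component equals $M/4$. Integrating gives $\langle a,X(T)\rangle\ge MT/8-MT/16=MT/16$. ∎

**Theorem 4 (Complexity).** Let $0<\varepsilon\le MT/128$. There is a universal constant $C$ for which the following hold.

(a) Let $KT\ge1$ and $W=KT+MT/\varepsilon$. Under Assumption 1, Algorithm 1 with a suitable periodic timer solves Problem 1 with at most $CW\log^2W$ events, for every $n$ and $N$. If $n\ge2KT$ and $\Omega=\mathbb R^n$, every deterministic method needs at least $W/3328$ evaluations of $F$ on some instance.

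(b) In the setting of Theorem 1, $X(T)$ can be computed to accuracy $\varepsilon$ with at most $C\frac{MT}\varepsilon\log^{10}\frac{MT}\varepsilon$ resolvent evaluations. Already on $\mathbb R^2$, every deterministic method needs at least $MT/(128\varepsilon)$ resolvent evaluations for some $A$.

*Proof:* Proposition 1(a) gives $J\ge\frac{MT}{64\varepsilon}-1\ge\frac{MT}{128\varepsilon}\ge1$ in both cases. In case (a), Proposition 1(b) gives $J>KT/4$ when $KT\ge3200$. Otherwise $J\ge1\ge KT/3200$. Hence $W\le(3200+128)J$.

For the upper bound in (a), apply Theorem 2 with
$$h=\min\Big\{\frac1K,\frac\varepsilon{22M}\Big\},\qquad m=\lceil T/h\rceil,\qquad\tau_{min}=\tau_{max}=\frac h{3q^2},$$
and the least $q$ satisfying (2). There are at most $3q^2m+1=O(W\log^2W)$ events.

For the upper bound in (b), take $m=\lceil20MT/\varepsilon\rceil$, $h=T/m$, and the least $q$ satisfying (2). Solve (5) by starting from $u_0=0$ and iterating in $\mathcal P$:
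$$y+u_{p+1}(c_l)=\Big(I+\frac h\Lambda A\Big)^{-1}\Big(y+u_p(c_l)-\frac1\Lambda u_p'(c_l)\Big).$$
The collocation polynomial $u$ is a fixed point.

For $w\in\mathcal P$, (4) gives $\|w'\|_*^2\le\Lambda(w',w)_*$. Consequently $(w',w)_*\le\Lambda\|w\|_*^2$, and
$$\|w-w'/\Lambda\|_*^2\le\|w\|_*^2-\frac{(w',w)_*}\Lambda\le\Big(1-\frac2\Lambda\Big)\|w\|_*^2.$$
Resolvents are nonexpansive, so $\|u_p-u\|_*\le e^{-p/\Lambda}\|u\|_*$. By (4),
$$\|u_p(1)-u(1)\|\le q\sqrt{2\Lambda}\,e^{-p/\Lambda}\|u\|_*.$$
Thus (11) holds after $O(q\Lambda)$ iterations of $q$ resolvent evaluations each. Lemma 5 gives accuracy $20Mh\le\varepsilon$ at total cost $O(mq^{10})$. ∎

## VII. Conclusion

This paper determined, up to logarithms, the deterministic cost of reproducing a monotone Lipschitz flow in high dimension when each communication event provides one evaluation. The underlying estimate shows that order $1/2$ is not a barrier for maximal monotone flows in Hilbert space. The constants have not been optimized. Open questions include whether the logarithms can be removed, how much randomization helps, and the exact order of Gauss collocation for $q\ge2$.

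## Appendix

*Proof of Theorem 3:* Lemma 2 provides the additional event. Strong monotonicity makes any two solutions of (1) approach each other at rate $\beta$. Applying this to time shifts gives $\|A^\circ X(t)\|\le e^{-\beta t}\|A^\circ x_0\|$. Over time $mh$, distances and speeds therefore shrink by a factor of at least $8$.

Let $\xi_r$ be the waypoint after the $r$-th restart, with $\xi_0=x_0$, and let $M_r=2^{-r}M$. We prove by induction that
$$\|A^\circ\xi_r\|\le M_r,\qquad\|\xi_r-X(rmh)\|\le400M_rh.$$

Let $\bar\xi$ be the exact flow from $\xi_r$ at time $mh$, and let $y$ be the waypoint just before the next restart. Then $\|A^\circ\bar\xi\|\le M_r/8$. The proof of Theorem 2, applied from $\xi_r$, gives $\|y-\bar\xi\|\le20M_rh$.

The map $Q(\xi)=\xi-\Pi(\xi-\lambda F(\xi))$ is $3$-Lipschitz because $\lambda K\le1$. Since $\bar\xi=\Pi(\bar\xi-\lambda F(\bar\xi)+\lambda A^\circ\bar\xi)$, we have $\|Q(\bar\xi)\|\le\lambda M_r/8=60M_rh$. Hence $\|Q(y)\|\le120M_rh$.

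The point $\xi_{r+1}=y-Q(y)$ satisfies
$$Q(y)/\lambda-F(y)+F(\xi_{r+1})\in A\xi_{r+1}.$$
This vector has norm at most $2\|Q(y)\|/\lambda\le M_{r+1}$. Moreover,
$$\|\xi_{r+1}-X((r+1)mh)\|\le\Big(120+20+\frac{400}8\Big)M_rh\le400M_{r+1}h,$$
which completes the induction.

For $rm\le k<(r+1)m$, it follows that $\|\hat y_k-X(kh)\|\le420M_rh$. The bound for the preceding waypoint is at most twice as large, and $X$ has speed at most $2M_r$ from that waypoint's time onward. As in Theorem 2, $x(t)\in\Omega$ and $\|x(t)-X(t)\|\le844M_rh$ on $[kh,(k+1)h]$. Finally, $t\le(r+1)mh\le2.1(r+1)/\beta$ gives $2^{-r}\le2e^{-\beta t/4}$. ∎

## References

[1] K. R. Hendrickson, D. M. Hustig-Schultz, M. T. Hale, and R. G. Sanfelice, "Exponentially converging distributed gradient descent with intermittent communication via hybrid methods," arXiv:2104.10113, 2021.

[2] K. R. Hendrickson, D. M. Hustig-Schultz, M. T. Hale, and R. G. Sanfelice, "Distributed nonconvex optimization with exponential convergence rate via hybrid systems methods," arXiv:2502.02597, 2025.

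[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[4] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," arXiv:2203.02210, 2022.

[5] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *Amer. J. Math.*, vol. 93, 1971.

[6] J. Rulla, "Error analysis for implicit approximations to solutions to Cauchy problems," *SIAM J. Numer. Anal.*, vol. 33, 1996.

[7] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.

[8] P. Brenner and V. Thomée, "On rational approximations of semigroups," *SIAM J. Numer. Anal.*, vol. 16, 1979.

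[9] R. Frank, J. Schneid, and C. W. Ueberhuber, "The concept of B-convergence," *SIAM J. Numer. Anal.*, vol. 18, 1981.

[10] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed. Springer, 1996.

[11] E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli, "The waveform relaxation method for time-domain analysis of large scale integrated circuits," *IEEE Trans. Comput.-Aided Design*, vol. 1, 1982.

[12] N. N. Kuznetsov, "Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation," *USSR Comput. Math. Math. Phys.*, vol. 16, 1976.

[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "ε-enlargements of maximal monotone operators: Theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

[14] B. Z. Kacewicz, "How to increase the order to get minimal-error algorithms for systems of ODE," *Numer. Math.*, vol. 45, 1984.

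[15] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[16] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[17] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
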